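\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\rnk}{\mathrm{rank}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\SDP}{\texttt{GRET-SDP}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title[Exact registration beyond the rank test]{Exact registration of generic point clouds with a rank-deficient patch-stress matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose that $N$ points in $\R^d$ are covered by $M$ patches of at least $d+1$ points, and that each patch is observed without noise in its own unknown Euclidean frame. The semidefinite relaxation of Chaudhury, Khoo and Singer recovers the points if the patch-stress matrix has rank $(M-1)d$. The cheaper spectral relaxation succeeds under the same condition. We ask how much of this rank the semidefinite relaxation can do without.

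We assume that the points are generic, and that at least $d+1$ points are shared across every split of the patches into two groups. No method can succeed without the latter condition. We prove that recovery remains exact down to rank $(M-2)d$ if no point lies in more than three patches. If at most $\nu$ points lie in four or more patches, the rank may drop by $\max(1,d-\nu)$. These bounds are best possible for all $d$ and $\nu$.

The bounds follow from a counting criterion that applies to arbitrary patterns of overlap. We also determine exactly which systems of at most four patches, and which rings of patches, are recovered at every generic configuration. The proof combines a linear version of Hajnal's lemma on maximum cliques with a sequence of generic quotients.
\end{abstract}

\maketitle

\section{Introduction}

Divide-and-conquer methods for sensor localization and molecular conformation end with the same task. Overlapping pieces of a point cloud, called \textit{patches}, have been reconstructed in unrelated frames and must be assembled. Chaudhury, Khoo and Singer \cite{CKS} analyzed a spectral and a semidefinite relaxation of this problem. They observed that the second is strictly stronger, but their efficient certificate of success is the same rank condition for both. In this paper, we determine how far that condition can be weakened for the semidefinite relaxation.

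\subsection{Multi-patch Registration}

Let $x_1,\ldots,x_N\in\R^d$, and let $P_1,\ldots,P_M$ be subsets covering $\{1,\ldots,N\}$. The \textit{membership graph} $\Gamma$ joins $k$ to $i$ when $k\in P_i$. Together with the configuration $(x_k)$, it forms a \textit{patch framework}. Throughout, $M\geq 2$, the graph $\Gamma$ is connected, and the points of each patch affinely span $\R^d$.

Each patch is observed up to a rigid transform. These transforms only conjugate the matrices below by a block-diagonal orthogonal matrix, so we take them to be the identity. The \textit{patch-stress matrix} is then the symmetric $Md\times Md$ matrix $C$ given by
\begin{equation}
\label{stress}
u^TCu=\min_{z\in\R^N,\ s\in\R^M}\ \sum_{i=1}^M\sum_{k\in P_i}(z_k-u_i^Tx_k-s_i)^2,
\end{equation}
where $u=(u_1,\ldots,u_M)$ and $u_i\in\R^d$. The spectral method uses the bottom $d$ eigenvectors of $C$. The algorithm \SDP{} of \cite{CKS} solves
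\begin{equation}
\label{sdp}
\min_G\ \Tr(CG)\quad\text{subject to}\quad G\succeq0,\quad G_{ii}=I_d\ \ (1\leq i\leq M).
\end{equation}
The true transforms correspond to the matrix $G_0$ whose blocks all equal $I_d$. It has cost zero. We call \SDP{} \textit{exact} if $G_0$ is the only solution of \eqref{sdp}.

The rank of $C$ is at most $(M-1)d$. We define the \textit{deficiency} of the framework to be
\[
\delta=(M-1)d-\rnk(C).
\]
The rank test of \cite{CKS} checks whether $\delta=0$. This is necessary and sufficient for the spectral relaxation to have a unique solution, up to a global orthogonal transform, and it implies that \SDP{} is exact. The same paper exhibits three planar patches with $\delta=1$ for which \SDP{} is still exact, and asks for an efficiently testable condition that covers this example \cite[Section 7]{CKS}.

One obstruction applies to every method. Following \cite{SJC}, we call $\Gamma$ \textit{quasi $(d+1)$-connected} if, whenever the patches are split into two nonempty groups, at least $d+1$ points belong to both groups. If this fails, one group can be reflected in a hyperplane through the shared points, and the data do not determine the configuration. Our question is how large $\delta$ must be before anything else can go wrong.

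\subsection{Contributions}

A configuration is \textit{generic} if its coordinates are algebraically independent over $\Q$. Almost all configurations are generic.

\begin{enumerate}
\item \textbf{Exact Recovery}: Let $\Gamma$ be quasi $(d+1)$-connected, and suppose that at most $\nu$ points lie in four or more patches. We prove that \SDP{} is exact at a generic configuration whenever
\[
\delta\leq\max(1,d-\nu)
\]
(Corollary \ref{cor:rank}). In this range of deficiencies, the relaxation therefore solves every generic instance that has a unique answer. The result follows from a purely combinatorial criterion (Theorem \ref{thm:main}). It gives an efficient test which covers the example in \cite{CKS}.

\item \textbf{Sharpness}: For all $d$ and $\nu$, the statement becomes false if the bound on $\delta$ is raised by one (Corollary \ref{cor:sharp}).

\item \textbf{Four Patches}: If $M\leq4$, quasi $(d+1)$-connectivity implies exactness at every generic configuration, apart from one explicit family of borderline membership graphs. For each graph in that family, exactness fails on a nonempty open set of configurations (Theorem \ref{thm:four}).

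\item \textbf{Rings}: Suppose that the patches form a ring whose $i$-th overlap falls short of $d+1$ points by $c_i\geq0$. At generic configurations, the rank test is passed if and only if $\sum c_i\leq d+1$. We prove that \SDP{} is exact at every generic configuration if and only if the ring is quasi $(d+1)$-connected and $\sum c_i\leq2d+1$ (Theorem \ref{thm:ring}).
\end{enumerate}

\subsection{Broader Context and Related Work}

The condition $\delta=0$ is \textit{affine rigidity}, studied by Zha and Zhang \cite{ZZ} and by Gortler et al.\ \cite{GGLT}. For generic points, it is characterized by a theorem of Whiteley \cite{Wh}. Exactness of \SDP{} is equivalent to the \textit{universal rigidity} of the body graph, in which two points are adjacent if they share a patch \cite{CKS}. The closest earlier result to ours is the implication from affine to universal rigidity \cite[Theorem 2]{GGLT}, which is the case $\delta=0$.

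Universal rigidity can hold at one generic configuration of a graph and fail at another. Connelly, Gortler and Theran \cite{CGT} proved that a generically globally rigid graph is universally rigid at \textit{some} generic configuration. We need it at \textit{every} generic configuration. Besides affine rigidity, this is known to follow from lateration \cite{ZSY} and from certain gluing operations \cite{Ra,DJS}. A characterization is listed as open for every $d$ in \cite{DJS}. Section \ref{Sharp} gives simple examples which our criterion covers but affine rigidity and lateration do not.

Uniqueness within $\R^d$ is a weaker property, and it does not by itself supply an algorithm. Quasi $(d+1)$-connectivity was conjectured to imply it in \cite{SJC}. Singh and Chaudhury \cite{SC} proved this for generic points in the plane and disproved it for $d\geq3$. Further results on the local and global rigidity of patch frameworks and clique-covered graphs are in \cite{KMC,JJV}.

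Several of our tools are borrowed. The forms that we call folds come from Alfakih's treatment of dimensional rigidity \cite{Al}. Factoring out the affine dependencies of a clique is the facial reduction of Krislock and Wolkowicz \cite{KW}. Differentiating at a generic configuration is a standard device in rigidity theory \cite{Co}. Finally, Hajnal \cite{Ha} proved that for any nonempty family of maximum cliques of a graph, the sizes of the intersection and the union add up to at least twice the clique number. We apply his argument to subspaces in place of cliques. The main new step is to show, for generic points, that the common subspace it produces is accounted for by actual common points.

\subsection{Notations}

We write $n=d+1$. The standard basis of $\R^N$ is $(e_k)$, and $\R^S$ is the span of $\{e_k:k\in S\}$. Let $X:\R^N\to\R^n$ be the linear map with $Xe_k=(x_k,1)$. Its kernel $Z$ is the space of affine dependencies of the points. For a symmetric bilinear form $H$, the radical $\rad H$ consists of the vectors $u$ with $H(u,\cdot)=0$. A subspace of $\R^w$ is \textit{defined over} a field $K\subset\R$ if it has a basis with entries in $K$.

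\subsection{Organization}

Section \ref{Folds} translates the problem into linear algebra. The main theorem is proved in Section \ref{ER}, and the resulting test is given in Section \ref{Test}. Section \ref{Sharp} treats four patches, rings and sharpness. Section \ref{Disc} discusses limitations. Three auxiliary proofs are deferred to Section \ref{Tech}.

\section{Deficiency and Folds}
\label{Folds}

\subsection{Counting the deficiency}

The deficiency counts the affine dependencies which are not generated inside the patches (see Section \ref{pf:def}).

\begin{proposition}[Deficiency]
\label{prop:def}
$\delta=N-n-\dim\sum_{i}(Z\cap\R^{P_i})$.
\end{proposition}

Let $\cP$ be a partition of the patches into $t$ groups, and let $Q_1,\ldots,Q_t$ be the unions of the groups. Taking the $Q_i$ as patches gives the \textit{merged framework}, whose deficiency we denote by $\delta(\cP)$. Merging preserves quasi $(d+1)$-connectivity. We define the \textit{overlap} and the number of \textit{common points} by
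\[
\omega(\cP)=\sum_{i=1}^t|Q_i|-N\qquad\text{and}\qquad\tau(\cP)=|Q_1\cap\cdots\cap Q_t|.
\]
A point lying in $\mu$ of the sets $Q_i$ contributes $\mu-1$ to the overlap. The following is a form of Whiteley's theorem. We include a short proof in Section \ref{pf:wh}.

\begin{proposition}[Whiteley, \cite{Wh}]
\label{prop:wh}
At a generic configuration,
\[
\delta=\max_{\cP}\ \big[\,n(t-1)-\omega(\cP)\,\big],
\]
where $t\geq1$ is the number of groups in $\cP$.
\end{proposition}

\subsection{Folds}

\begin{definition}[Fold]
A fold of a patch framework is a nonzero symmetric bilinear form $H$ on $\R^N$ which vanishes on $\R^{P_i}\times\R^{P_i}$ for each $i$ and is positive semidefinite on $Z$.
\end{definition}

\begin{proposition}
\label{prop:fold}
If \SDP{} is not exact, then the framework has a fold.
\end{proposition}

\begin{proof}
Let $G\neq G_0$ solve \eqref{sdp}, and write $G_{ij}=O_i^TO_j$ with $O_i\in\R^{Md\times d}$. Since $\Tr(CG)=0$, we can apply \eqref{stress} to the rows of $[O_1\cdots O_M]$. This gives points $y_k$ and translations $s_i$ such that $y_k=O_ix_k+s_i$ for $k\in P_i$. Set
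\[
H(e_k,e_l)=\|x_k-x_l\|^2-\|y_k-y_l\|^2.
\]
This form vanishes on each patch because $O_i^TO_i=I_d$. For $z\in Z$, we have $H(z,z)=2\|\sum_kz_ky_k\|^2\geq0$. If $H$ were zero, a single rigid map would take every $x_k$ to $y_k$. Each patch spans $\R^d$, so the $O_i$ would all be equal and $G$ would be $G_0$.
\end{proof}

We will also need folds on quotients of $\R^N$. For the rest of this section, let $W$ be a finite-dimensional real vector space, $X:W\to\R^n$ a linear map, and $H$ a symmetric bilinear form on $W$ which is positive semidefinite on $\ker X$. We call a subspace $L$ \textit{flat} if $H$ vanishes on $L\times L$, and \textit{full} if $X(L)=\R^n$.

\begin{lemma}[Absorption]
\label{lem:abs}
Let $L$ be flat and full. Then $L\cap\ker X\subset\rad H$. If $H(u,u)=0$ and $H(u,L)=0$, then $u$ lies in the flat subspace $L+\rad H$.
\end{lemma}

\begin{proof}
Suppose that $z\in\ker X$ satisfies $H(z,z)=0$ and $H(z,L)=0$. Semidefiniteness gives $H(z,\ker X)=0$. Since $W=L+\ker X$, it follows that $z\in\rad H$. This proves the first claim. For the second, take $z=u-\ell$, where $\ell\in L$ and $X\ell=Xu$.
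\end{proof}

The next proof is Hajnal's argument \cite{Ha}, with dimension in place of cardinality.

\begin{lemma}[Linear Hajnal lemma]
\label{lem:haj}
Let $\mathcal L$ be a family of subspaces closed under sums and intersections, in which every flat member has dimension at most $n$. If $L_1,\ldots,L_t\in\mathcal L$ are flat and of dimension $n$, then
\[
\dim(L_1\cap\cdots\cap L_t)+\dim(L_1+\cdots+L_t)\geq2n.
\]
\end{lemma}

\begin{proof}
Equality holds for $t=1$. For $t>1$, let $I$ and $J$ be the intersection and the sum of $L_1,\ldots,L_{t-1}$. Then $I\subset J$ and $H(I,J)=0$, so $I+(L_t\cap J)$ is flat. Hence
\[
\dim I+\dim(L_t\cap J)-\dim(I\cap L_t)\leq n.
\]
Since $n-\dim(L_t\cap J)=\dim(J+L_t)-\dim J$, adding $L_t$ enlarges the sum by at least as many dimensions as it removes from the intersection.
\end{proof}

\section{Exact Recovery}
\label{ER}

By Proposition \ref{prop:wh}, the rank test requires $\omega(\cP)\geq(d+1)(t-1)$ for every partition. Our criterion replaces $t-1$ by $t-2$, with a correction for common points.

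\begin{definition}[Loose partition]
A partition $\cP$ of the patches into $t\geq2$ groups is loose if
\[
\tau(\cP)\leq d\qquad\text{and}\qquad\omega(\cP)\leq(d+1)(t-2)+\tau(\cP).
\]
\end{definition}

\begin{theorem}[Exact recovery]
\label{thm:main}
If $\Gamma$ is quasi $(d+1)$-connected and has no loose partition, then \SDP{} is exact at every generic configuration.
\end{theorem}

\begin{corollary}[Rank condition]
\label{cor:rank}
Let $\Gamma$ be quasi $(d+1)$-connected, and suppose that at most $\nu$ points lie in four or more patches. If the configuration is generic and
\[
\rnk(C)\geq(M-1)d-\max(1,d-\nu),
\]
then \SDP{} is exact. In particular, $\rnk(C)\geq(M-2)d$ suffices when $\nu=0$.
\end{corollary}

For the remainder of this section, $\Gamma$ is quasi $(d+1)$-connected and the configuration is generic. Thus $\R^S$ is full whenever $|S|\geq n$. We first deduce the corollary from the theorem.

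\begin{lemma}[Structure of loose partitions]
\label{lem:loose}
A loose partition has $t\geq4$ and $\tau(\cP)\leq d-1$. If $t=4$, then each $Q_i$ shares exactly $n$ points with the other sets, and no point lies in exactly three of the sets.
\end{lemma}

\begin{proof}
Put $r=n-\tau(\cP)\geq1$. Call a point a \textit{link} if it lies in at least two of the $Q_i$ but not in all. The links contribute
\[
\omega'=\omega(\cP)-(t-1)\tau(\cP)\leq r(t-2)
\]
to the overlap. By connectivity, each $Q_i$ contains at least $r$ links. A link in $\mu$ sets contributes $\mu-1\geq\mu/2$, so $\omega'\geq rt/2$. Hence $t\geq4$. If $t=4$, all these inequalities are equalities, which gives the last claim. Finally, every split of the groups is crossed by a link, so $\omega'\geq t-1$. This excludes $r=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
If \SDP{} is not exact, there is a loose partition $\cP$. By Lemma \ref{lem:loose}, its common points lie in at least four patches, and $\tau(\cP)\leq\min(\nu,d-1)$. Proposition \ref{prop:wh} gives $\delta\geq n-\tau(\cP)>\max(1,d-\nu)$.
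\end{proof}

We now prove Theorem \ref{thm:main}. Suppose that \SDP{} is not exact. By Proposition \ref{prop:fold}, we can choose a partition $\cP_0$ with as few groups as possible whose merged framework has a fold. Fix such a fold $H$, and let $Q_1,\ldots,Q_t$ be the merged patches.

\subsection{Minimal folds}

\begin{lemma}[No flat separator]
\label{lem:sep}
We have $t\geq4$. If $Q_1,\ldots,Q_t$ are split into two families with at least two members each, and $S$ is the set of points shared by the families, then $\R^S$ is not flat.
\end{lemma}

\begin{proof}
Since $H\neq0$, we have $t\geq2$. Suppose that $t\leq3$, and let $S$ be the set of points lying in at least two of the $Q_i$. Any two such points lie in a common $Q_i$, so $\R^S$ is flat. Each $\R^{S\cap Q_i}$ is full by connectivity. Applying Lemma \ref{lem:abs} to these subspaces shows that every $e_k$ lies in $\R^S+\rad H$. Thus $H=0$, a contradiction.

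For the second claim, let $A$ and $B$ be the unions of the two families, and suppose that $\R^S$ is flat, where $S=A\cap B$. As $\R^S$ is full, there is a linear map $\rho:\R^N\to\R^N$ with
\[
X\rho=X,\qquad\rho e_k=e_k\ \ (k\in A),\qquad\rho e_k\in\R^S\ \ (k\notin A).
\]
The form $H'=H(\rho\,\cdot,\rho\,\cdot)$ is positive semidefinite on $Z$. It agrees with $H$ on $\R^A$ and vanishes on $\R^B$. If $H'\neq0$, it is a fold of the framework in which the second family is merged. If $H'=0$, then $H$ is a fold of the framework in which the first family is merged. Both cases contradict the choice of $\cP_0$.
\end{proof}

\subsection{Generic quotients}

The following is the central estimate.

\begin{proposition}[Common points]
\label{prop:key}
$\tau(\cP_0)+\delta(\cP_0)\geq n$.
\end{proposition}

\begin{proof}
We will factor out radical vectors one at a time until Lemma \ref{lem:haj} applies, keeping track of the intersection of the patches.

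First multiply the columns of $X$ by real numbers that are algebraically independent over $\Q(x_1,\ldots,x_N)$, and multiply the rows and columns of $H$ by the same numbers. This is a diagonal change of basis in $\R^N$, so it preserves every $\R^S$. After it, all entries of $X$ are algebraically independent over $\Q$.

A \textit{stage} consists of a quotient $W$ of $\R^N$ by a subspace of $Z\cap\rad H$, an identification $W=\R^w$, and a finitely generated field $K\subset\R$. We keep the names $X$, $H$ and $e_k$ for the induced objects on $W$. We require that
\begin{enumerate}
\item[(i)] the images $L_i\subset W$ of the spaces $\R^{Q_i}$ are defined over $K$;
\item[(ii)] the $nw$ entries of $X:W\to\R^n$ are algebraically independent over $K$.
\end{enumerate}
At every stage, the $L_i$ are flat and full, and they span $W$. Write $I=L_1\cap\cdots\cap L_t$. We start with $W=\R^N$ and $K=\Q$, where $\dim I=\tau(\cP_0)$.

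\smallskip
\textit{Step 1: Passing to the next stage.}
Suppose that $W$ has a flat subspace $\Lambda$ which is defined over $K$ and has dimension $m>n$. By (ii), $\Lambda$ is full. So $\Lambda\cap\ker X$ has dimension $m-n$, and it lies in $\rad H$ by Lemma \ref{lem:abs}. Take a basis of this intersection over $K(X)$, and let $h$ be a combination of the basis vectors whose coefficients are algebraically independent over $K(X)$. Set
\[
W'=W/\R h\qquad\text{and}\qquad K'=K(h).
\]
Identify $W'$ with $\R^{w-1}$ by a matrix with entries in $K'$. Then (i) holds for $W'$.

The transcendence degree of $K(X,h)$ over $K$ is $nw+m-n$. That of $K'$ over $K$ is at most $m$, since $h\in\Lambda$. That of $K'(X)$ over $K'$ is at most $n(w-1)$, since $Xh=0$. Both bounds must therefore be attained. The second equality is (ii) for $W'$. For the first, write
\[
h=h_1u_1+\cdots+h_mu_m,
\]
where $u_1,\ldots,u_m$ is a basis of $\Lambda$ over $K$. The equality says that $K'$ is the field of rational functions over $K$ in the independent variables $h_1,\ldots,h_m$.

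\smallskip
\textit{Step 2: The new intersection.}
Let $I'\subset W'$ be the intersection at the new stage. Consider the subspace
\[
E=\{(v,\eta)\in W\times\R^t\ :\ v+\eta_ih\in L_i\ \text{ for all } i\},
\]
and let $Y\subset\R^t$ be its image under $(v,\eta)\mapsto\eta$. Both are defined over $K'$, and $\dim E=\dim I+\dim Y$. The map $(v,\eta)\mapsto v+\R h$ takes $E$ onto $I'$. Its kernel has dimension $1+\#\{i:h\in L_i\}$. Hence
\begin{equation}
\label{jump}
\dim I'=\dim I+\dim Y-1-\#\{i:h\in L_i\}.
\end{equation}

We claim that $\dim Y\leq2$. The vectors with at most two distinct entries form a finite union of planes in $\R^t$. So if $\dim Y\geq3$, there is a pair $(v,\eta)\in E$ with entries in $K'$ such that $\eta$ has at least three distinct entries. Since $t\geq4$, we can split the indices into two families, each of size at least two, so that no value of $\eta$ occurs in both. Indeed, as the first family take a level set of $\eta$ with at least two members, or any two indices if there is no such level set.

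Let $\partial_a$ be the derivation $\partial/\partial h_a$ of $K'$. Each $L_i$ is cut out by linear equations with coefficients in $K$. Differentiating the relation $v+\eta_ih\in L_i$ therefore gives
\[
\partial_av+(\partial_a\eta_i)h+\eta_iu_a\in L_i.
\]
We now pair this real vector with $e_k$, where $k\in Q_i$. Note that $H$ itself is never differentiated. Since $L_i$ is flat and $h\in\rad H$, we obtain
\begin{equation}
\label{pair}
H(e_k,\partial_av)+\eta_iH(e_k,u_a)=0\qquad(k\in Q_i,\ 1\leq a\leq m).
\end{equation}
If $k$ is shared by the two families, then \eqref{pair} holds with two different values of $\eta_i$. Hence $H(e_k,\Lambda)=0$. As $H(e_k,e_k)=0$, Lemma \ref{lem:abs} puts $e_k$ in $\Lambda+\rad H$. The shared points therefore span a flat subspace, contrary to Lemma \ref{lem:sep}. This proves the claim.

By \eqref{jump}, we conclude that
\begin{equation}
\label{growth}
\dim I'\leq\dim I+1,\qquad\text{and}\qquad\dim I'\leq\dim I\ \text{ if $\Lambda$ is one of the $L_i$}.
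\end{equation}

\smallskip
\textit{Step 3: Iteration.}
As long as some $L_i$ has dimension greater than $n$, apply Step 1 with $\Lambda=L_i$. Each vector factored out in this phase is represented by an element of some $Z\cap\R^{Q_i}$. When the phase ends, $X$ is injective on every $L_i$. The subspace factored out is thus exactly $\sum_i(Z\cap\R^{Q_i})$. By Proposition \ref{prop:def} and \eqref{growth}, we now have $\dim W=n+\delta(\cP_0)$ and $\dim I\leq\tau(\cP_0)$. In particular,
\begin{equation}
\label{potential}
\dim I+\dim W\leq\tau(\cP_0)+n+\delta(\cP_0).
\end{equation}

Continue to apply Step 1, with any admissible $\Lambda$, for as long as possible. Each application lowers $\dim W$ by one and raises $\dim I$ by at most one, so \eqref{potential} persists. At the last stage, every flat subspace defined over $K$ has dimension at most $n$. Lemma \ref{lem:haj}, applied to the family of subspaces defined over $K$, gives $\dim I+\dim W\geq2n$. Together with \eqref{potential}, this proves the proposition.
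\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We have $\delta(\cP_0)>0$. Otherwise, Proposition \ref{prop:def} and Lemma \ref{lem:abs} would give $Z\subset\rad H$, and $\R^N=\R^{Q_1}+Z$ would be flat.

Apply Proposition \ref{prop:wh} to the merged framework. It gives a partition $\cP$ into $t'$ groups, equal to or coarser than $\cP_0$, with
\[
\omega(\cP)=n(t'-1)-\delta(\cP_0).
\]
By Proposition \ref{prop:key}, the right side is at most $n(t'-2)+\tau(\cP_0)\leq n(t'-2)+\tau(\cP)$. Moreover, $(t'-1)\tau(\cP)\leq\omega(\cP)<n(t'-1)$, so $t'\geq2$ and $\tau(\cP)\leq d$. Thus $\cP$ is loose, contrary to the hypothesis.
\end{proof}

\section{Randomized Rank Test}
\label{Test}

Algorithm \ref{algo} extends the rank test of \cite{CKS}. Its connectivity check is a maximum-flow computation in $\Gamma$ with unit capacities at the points \cite{SJC}. A random configuration is generic with probability one, and by Proposition \ref{prop:wh} all generic configurations have the same deficiency. In exact arithmetic, the certificate is therefore correct with probability one, by Corollary \ref{cor:rank}.

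\begin{algorithm}
\caption{Extended rank test}
\label{algo}
\begin{algorithmic}[1]
\REQUIRE Membership graph $\Gamma$ and dimension $d$.
\STATE If $\Gamma$ is not quasi $(d+1)$-connected, report that recovery is impossible and stop.
\STATE Let $\nu$ be the number of points in four or more patches.
\STATE Draw $x_1,\ldots,x_N$ independently and uniformly from $[0,1]^d$, and compute $\delta$.
\STATE If $\delta\leq\max(1,d-\nu)$, certify \SDP{} for all generic configurations. Otherwise, give no verdict.
\end{algorithmic}
\end{algorithm}

The three-patch example of \cite{CKS} has $d=2$ and $\rnk(C)=3$. Its deficiency is one, so its membership graph receives a certificate.

\section{Four Patches and Rings}
\label{Sharp}

We now give two classes for which the criterion is also necessary. Call a point \textit{shared} if it lies in at least two patches. Call $\Gamma$ \textit{critical} if $M=4$, each patch has exactly $d+1$ shared points, no point lies in exactly three patches, and at most $d-1$ points lie in all four.

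\begin{theorem}[Four patches]
\label{thm:four}
Let $M\leq4$, and let $\Gamma$ be quasi $(d+1)$-connected. If $\Gamma$ is not critical, then \SDP{} is exact at every generic configuration. If $\Gamma$ is critical, then exactness fails on a nonempty open set of configurations.
\end{theorem}

A \textit{ring} consists of $M\geq3$ cyclically ordered patches such that no point lies in three patches, nonconsecutive patches are disjoint, and $b_i=|P_i\cap P_{i+1}|\geq1$. We put $c_i=\max(d+1-b_i,0)$. A ring is quasi $(d+1)$-connected if and only if $c_i+c_j\leq d+1$ for all $i\neq j$.

\begin{theorem}[Rings]
\label{thm:ring}
A ring has generic deficiency $\delta=\max(\sum_ic_i-d-1,\,0)$. Moreover, \SDP{} is exact at every generic configuration of the ring if and only if
\[
c_i+c_j\leq d+1\ \ (i\neq j)\qquad\text{and}\qquad\sum_{i=1}^Mc_i\leq2d+1.
\]
\end{theorem}

For instance, consider a ring of scans in $\R^3$ in which neighbors share three points. The rank test allows four scans, whereas \SDP{} is exact at every generic configuration for up to seven. Lateration does not explain these cases. If $M\geq4$ and all $c_i\geq1$, every clique of the body graph lies in a patch, and a point outside that patch has at most $d$ neighbors in it.

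Both negative statements come from the following construction, proved in Section \ref{pf:double}. For $d=1$ and $r=2$, it is the familiar flex of a four-cycle into the plane or space.

\begin{lemma}[Doubled simplex]
\label{lem:double}
Let $v_1,\ldots,v_n\in\R^d$ be affinely independent, and let $1\leq r\leq n$. Suppose that $p_j$ $(j\leq n)$ and $p'_j$ $(j\leq r)$ are sufficiently close to $v_j$. Then these $n+r$ points can be placed in a Euclidean space so that each distance $\|p_j-p_j'\|$ increases and all other distances are unchanged.
\end{lemma}

A \textit{transversal} chooses one point near each $v_j$. It determines a unique rigid map on $\R^d$ taking its points to their new positions. The maps of two transversals agree on the affine span of their common points. If several transversals cover all the points, their maps are not all equal.

We will assign such maps to the patches so that they agree at shared points. Their linear parts $O_i$ then give a solution $G_{ij}=O_i^TO_j$ of \eqref{sdp} with cost zero. If the maps are not all equal, then neither are the $O_i$, because $\Gamma$ is connected. In that case $G\neq G_0$.

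\begin{proof}[Proof of Theorem \ref{thm:four}]
By Lemma \ref{lem:loose}, a loose partition can exist only if $\Gamma$ is critical. The first claim thus follows from Theorem \ref{thm:main}.

Let $\Gamma$ be critical with $n-r$ points in all four patches, and let $b_{ij}$ be the number of points lying in $P_i$ and $P_j$ only. The four equations $\sum_{j\neq i}b_{ij}=r$ give
\[
b_{12}=b_{34},\qquad b_{13}=b_{24},\qquad b_{14}=b_{23}.
\]
These $2r$ points can therefore be arranged in pairs $(p_j,p'_j)$ so that every patch contains exactly one point of each pair. Label the common points $p_{r+1},\ldots,p_n$. On the open set where Lemma \ref{lem:double} applies, the shared points of each patch form a transversal. The maps of these transversals agree at shared points and are not all equal.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ring}]
A partition into $t\geq2$ groups separates $P_i$ from $P_{i+1}$ for $i$ in a set $J$ of size at least $t$. Hence
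\[
n(t-1)-\omega(\cP)\leq\sum_{i\in J}(n-b_i)-n\leq\sum_ic_i-n.
\]
If $\sum c_i>n$, equality is attained by cutting the ring wherever $c_i>0$. Proposition \ref{prop:wh} gives the formula for $\delta$. Sufficiency now follows from Corollary \ref{cor:rank} with $\nu=0$.

We know that connectivity is necessary, so suppose that $\sum c_i\geq2n$. Choose integers $1=a_1\leq\cdots\leq a_{M+1}=2n+1$ with $a_{i+1}-a_i\leq c_i$. Fix a simplex with vertices $v_j$, indexed modulo $n$. For $1\leq j\leq2n$, let $\Pi_j$ be the hyperplane of the facet opposite $v_j$.

If $a_i<a_{i+1}$, the hyperplanes $\Pi_j$ with $a_i\leq j<a_{i+1}$ meet in an affine subspace of dimension at least $d-c_i=b_i-1$. Place the points of $P_i\cap P_{i+1}$ in this subspace, affinely independently. Place the other points arbitrarily. For every nearby configuration, we can move the $2n$ hyperplanes slightly so that each still contains the points assigned to it.

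With indices modulo $2n$, let $p_j$ be the intersection point of the moved hyperplanes $\Pi_{j-d},\ldots,\Pi_{j-1}$. It is close to $v_j$, so Lemma \ref{lem:double} applies with $r=n$ and $p'_j=p_{j+n}$. Let $T_j$ be the map of the transversal $\{p_j,\ldots,p_{j+d}\}$. The points $p_{j+1},\ldots,p_{j+d}$ span $\Pi_j$, so $T_j$ and $T_{j+1}$ agree on $\Pi_j$.

Assign $T_{a_i}$ to $P_i$. The maps of $P_i$ and $P_{i+1}$ agree on their shared points. Since $a_{i+1}-a_i\leq d$, the chosen transversals cover all the $p_j$, and the maps are not all equal. Thus exactness fails on a nonempty open set, which contains generic configurations.
\end{proof}

\begin{corollary}[Sharpness]
\label{cor:sharp}
For all $d\geq1$ and $\nu\geq0$, there is a generic, quasi $(d+1)$-connected framework with at most $\nu$ points in four or more patches and $\delta=\max(1,d-\nu)+1$, for which \SDP{} is not exact.
\end{corollary}

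\begin{proof}
Let $r=\max(1,d-\nu)+1$. Since $r\geq2$, it is a sum of three nonnegative integers that are each at most $r/2$. Use these as $b_{12}=b_{34}$, $b_{13}=b_{24}$ and $b_{14}=b_{23}$, and put $n-r\leq\nu$ further points in all four patches. The resulting $\Gamma$ is critical and quasi $(d+1)$-connected, so Theorem \ref{thm:four} gives a generic configuration at which exactness fails.

In a partition into $t\geq2$ groups, at least $rt/2$ of the points lying in exactly two patches join different groups, with equality for $t=4$. Hence $n(t-1)-\omega(\cP)\leq r(t/2-1)$, again with equality for $t=4$. Proposition \ref{prop:wh} gives $\delta=r$.
\end{proof}

The relaxation can fail at the first excluded deficiency even when the registration problem has a unique answer. Take a generic ring of $2d+2$ patches with all $b_i=d$, so that $\nu=0$ and $\delta=d+1$. In any registration within $\R^d$, consecutive transforms are equal or differ by the reflection in the hyperplane of their shared points. The product of these reflections around the ring is the identity. If any reflection occurred, its hyperplane would be rationally determined by the other overlaps, which contradicts genericity. So the registration is unique, although by Theorem \ref{thm:ring} the relaxation need not be exact.

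\section{Discussion}
\label{Disc}

\begin{enumerate}
\item \textbf{Repeated Merging}. A loose partition does not force failure in general. Any subcollection of patches that satisfies Theorem \ref{thm:main} can be replaced by its union, and the theorem can then be applied again. For example, $m$ quasi $(d+1)$-connected rings of deficiency $d$ which meet only in one common patch have total deficiency $md$. They are nevertheless recovered at every generic configuration. We do not characterize all membership graphs with this property.

\item \textbf{Special Positions}. For $d\geq2$, genericity cannot be replaced by general position in Corollary \ref{cor:rank}. Take $r=2$ in Lemma \ref{lem:double}. The four transversals form a cycle, and consecutive ones meet in four hyperplanes through a common $(d-2)$-dimensional affine subspace. We may take these hyperplanes to be distinct. Choosing $d$ points on each gives a ring in general position with $\delta=2$ for which \SDP{} is not exact.

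\item \textbf{Typical Configurations}. Theorem \ref{thm:ring} locates the first ring length at which failure is possible, but it does not estimate how likely failure is. It would be interesting to find the length at which failure becomes likely for Gaussian points in high dimension.
\end{enumerate}

\section{Technical proofs}
\label{Tech}

\subsection{Proof of Proposition \ref{prop:def}}
\label{pf:def}

Let $F$ be the space of $z\in\R^N$ for which there are $u_i\in\R^d$ and $s_i\in\R$ with
\begin{equation}
\label{lift}
z_k=u_i^Tx_k+s_i\qquad(k\in P_i,\ 1\leq i\leq M).
\end{equation}
Then $F$ is the orthogonal complement of $\sum_i(Z\cap\R^{P_i})$. Each patch spans $\R^d$, so $z$ determines $u$. By \eqref{stress}, the map $z\mapsto u$ takes $F$ onto the null space of $C$. Its kernel consists of the constant vectors, since $\Gamma$ is connected. Hence $d+\delta=\dim F-1$, which is the claim. \qed

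\subsection{Proof of Proposition \ref{prop:wh}}
\label{pf:wh}

For any partition, Proposition \ref{prop:def} gives
\[
\delta\geq\delta(\cP)\geq N-n-\sum_i(|Q_i|-n)=n(t-1)-\omega(\cP).
\]
Choose $\cP$ with as few groups as possible subject to $\delta(\cP)=\delta$. It suffices to show that the spaces $Z\cap\R^{Q_i}$ are independent. If they are not, take a nontrivial relation $\sum_i\lambda_i=0$, with $\lambda_i\in Z\cap\R^{Q_i}$, which has as few nonzero terms as possible.

The solutions of \eqref{lift} for the merged framework have a basis over $\Q(x_1,\ldots,x_N)$. Take a basis element $(z,u,s)$. Differentiate its equation for the point $k\in Q_i$ with respect to the $a$-th coordinate of $x_l$, multiply by $\lambda_i(k)$, and sum over $k$ and $i$. The derivatives of $z$ cancel because $\sum_i\lambda_i=0$. Those of $u_i$ and $s_i$ cancel because $\lambda_i\in Z$. What remains is
\[
\sum_iu_i(a)\lambda_i(l)=0.
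\]
This holds for all $l$, so $\sum_iu_i(a)\lambda_i=0$ is another relation. By minimality, $u_i(a)$ is the same for all $i$ with $\lambda_i\neq0$.

Fix two groups with $\lambda_i\neq0$ that share a point. Such groups exist because the $\lambda_i$ sum to zero. For every solution, their affine functions have equal gradients and agree at that point, so they coincide. Merging the two groups therefore leaves $F$, and hence the deficiency, unchanged. This contradicts the choice of $\cP$. \qed

\subsection{Proof of Lemma \ref{lem:double}}
\label{pf:double}

By Schoenberg's criterion \cite{Sch}, a symmetric matrix $(\Delta_{kl})$ with zero diagonal is a matrix of squared Euclidean distances if and only if $-\frac12\sum_{k,l}\Delta_{kl}z_kz_l\geq0$ whenever $\sum_kz_k=0$. Add $\varepsilon>0$ to the squared distance of each pair $(p_j,p'_j)$. The quadratic form becomes
\[
\Big\|\sum_{j\leq n}z_jp_j+\sum_{j\leq r}z'_jp'_j\Big\|^2-\varepsilon\sum_{j\leq r}z_jz'_j.
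\]
Put $\sigma_j=z_j+z'_j$, with $z'_j=0$ for $j>r$. By affine independence, there is a $\gamma>0$ such that $\|\sum\sigma_jv_j\|^2\geq\gamma\sum\sigma_j^2$ whenever $\sum\sigma_j=0$. If $p_j=p'_j=v_j$, the form is therefore at least
\[
\Big(\gamma-\frac{\varepsilon}{4}\Big)\sum_{j\leq n}\sigma_j^2+\frac{\varepsilon}{4}\sum_{j\leq r}(z_j-z'_j)^2
\]
on the subspace $\sum\sigma_j=0$. For $\varepsilon=\gamma$, it is positive definite there, and it remains so when the points are moved slightly. \qed

\end{document}
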